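# How Much Can Edge Directions Change Effective Resistance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young, Scardovi and Leonard extended effective resistance to directed graphs by means of a Lyapunov equation. On directed paths and cycles, their resistance equals the classical resistance of the graph obtained by averaging the two directions of every edge. We determine how far apart these two quantities can be in a weighted graph on $N$ nodes with a globally reachable node. Directions can lower the resistance between two nodes by at most a factor of $N$. In a balanced graph they can raise it by at most a factor of $16\sqrt N$, while without balance there is no upper bound. Our main result is that directions can lower the Kirchhoff index by at most a factor of order $N/\log^2N$. All three orders are attained by balanced graphs with unit weights.

## I. Introduction

Effective resistance measures how well a network holds two of its nodes together. Suppose the nodes of an undirected graph run the consensus dynamics $\dot{\mathbf x}=-L\mathbf x$ and each is driven by independent unit white noise. Then the resistance $r_{k,j}$ is twice the steady-state variance of $x_k-x_j$. Young, Scardovi and Leonard [1] defined resistance in directed graphs so as to keep this property. The Kirchhoff index $K_f=\sum_{k<j}r_{k,j}$ is then $2N$ times the squared $\mathcal H_2$ norm of the system.

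Every directed graph has an undirected counterpart, in which the weights $a_{k,j}$ and $a_{j,k}$ are replaced by their mean. We write $\hat r_{k,j}$ and $\hat K_f$ for its resistances and Kirchhoff index. For directed paths and cycles with arbitrary weights, $r_{k,j}=\hat r_{k,j}$ [2]. The same is true when the Laplacian is normal, the setting of the $\mathcal H_2$ comparisons in [3], [4]. Equality fails for directed trees [2]. It is therefore natural to ask how much a network can gain or lose by dividing each edge weight unequally between the two directions.

Related comparisons are known for other quantities. In balanced graphs, the resistance defined by the Laplacian pseudoinverse never exceeds $\hat r_{k,j}$ [5], [6]. Directed and undirected $\mathcal H_\infty$ norms are compared in [7], and a discrete-time consensus cost is bounded through resistances of a reversible chain in [8]. Fitch [9] reproduces $r_{k,j}$ exactly with a different undirected graph, which is computed from the Lyapunov solution and may have negative weights. For balanced graphs, $K_f\le\hat K_f$ follows from a standard trace bound [10]. We know of no earlier sharp bounds on $r_{k,j}/\hat r_{k,j}$, or sharp lower bound on $K_f/\hat K_f$.

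In this work we find the extreme values of both ratios, up to absolute constants, over graphs on $N$ nodes with a globally reachable node.

| Ratio | Infimum (balanced or general) | Supremum (balanced) | Supremum (general) |
|---|---|---|---|
| $r_{k,j}/\hat r_{k,j}$ | $\Theta(1/N)$ | $\Theta(\sqrt N)$ | $\infty$ |
| $K_f/\hat K_f$ | $\Theta(\log^2N/N)$ | $1$ | $\infty$ |

The entries $1$ and $\infty$ are elementary, and the other three are our contribution. Both infima are attained in order by a one-way ring with pendant nodes. Every resistance in that graph is $O(\log^2N)$, although the average resistance of its undirected counterpart is of order $N$. The squared logarithm is unavoidable because of a bound on the $\mathcal H_2$ norm of linear systems that contain a long delay.

Section II fixes our notation. Section III compares the resistances between two nodes, and Section IV compares the Kirchhoff indices. Section V analyzes the ring, and Section VI concludes.

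## II. Background and notation

A graph $\mathcal G$ has $N\ge2$ nodes and a non-negative adjacency matrix $A=[a_{v,w}]$ with zero diagonal. Its Laplacian is $L=\operatorname{diag}(A\mathbf 1)-A$. As in [1], $\mathcal G$ is *connected* if some node can be reached from every node, and *balanced* if $A\mathbf 1=A^T\mathbf 1$. A connected balanced graph is strongly connected, and $L^T$ is then the Laplacian of its reversal.

We write $\mathbf e^{(k)}$ for a standard basis vector and set $\mathbf b_{k,j}=\mathbf e^{(k)}-\mathbf e^{(j)}$. The Euclidean, $\ell^1$ and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. Logarithms are natural, $x_+=\max(x,0)$, and $C$ denotes absolute constants.

Let the rows of $Q$ be an orthonormal basis of $\mathbf 1^\perp$, and let $\overline L=QLQ^T$. For a connected graph, the resistance of [1] is
$$r_{k,j}=2\,\mathbf b_{k,j}^TQ^T\Sigma Q\,\mathbf b_{k,j},\qquad \overline L\Sigma+\Sigma\overline L^T=I. \tag{1}$$
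The matrix $P(t)=e^{-Lt}=[p_{v,w}(t)]$ gives the transition probabilities of the random walk that jumps from $v$ to $w$ at rate $a_{v,w}$. Put
$$G(s)=(sI+L)^{-1}=[g_{v,w}(s)],\qquad \mathbf u_{k,j}(t)=P(t)^T\mathbf b_{k,j}.$$
The vector $\mathbf u_{k,j}(t)$ is orthogonal to $\mathbf 1$ and decays exponentially. Since $\Sigma=\int_0^\infty e^{-\overline Lt}e^{-\overline L^Tt}dt$ and $e^{-\overline Lt}Q=QP(t)$, equation (1) and Plancherel's theorem give
$$r_{k,j}=2\int_0^\infty\|\mathbf u_{k,j}(t)\|^2dt=\frac2\pi\int_0^\infty\|G(\mathrm i\omega)^T\mathbf b_{k,j}\|^2d\omega. \tag{2}$$

The *undirected counterpart* of $\mathcal G$ has adjacency matrix $\hat A=(A+A^T)/2$, and all its quantities carry a hat. If $\mathcal G$ is balanced, then $\hat L=(L+L^T)/2$. We will use Dirichlet's principle in the form
$$|h_k-h_j|^2\le\hat r_{k,j}\,\mathbf h^*\hat L\mathbf h\qquad(\mathbf h\in\mathbb C^N). \tag{3}$$
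For $k\ne j$, the *potential* $\mathbf f$ is the solution of $\hat L\mathbf f=\mathbf b_{k,j}$ with $f_j=0$. By the maximum principle, $0\le f_v\le f_k=\hat r_{k,j}$.

## III. Comparing the resistances between two nodes

### A. Directions lower a resistance by at most a factor of $N$

Our first lemma says that the walk has bounded speed when its position is measured by the potential.

**Lemma 1.** *In a connected graph, the potential satisfies $\sum_{v,w}a_{v,w}(f_v-f_w)^2=2\hat r_{k,j}$. Moreover, for every node $v$,*
$$|(L\mathbf f)_v|\le2\qquad\text{and}\qquad\sum_wa_{v,w}|f_v-f_w|\le4.$$

*Proof:* The first sum equals $2\mathbf f^T\hat L\mathbf f=2\hat r_{k,j}$. Next, summing the equations $\hat L\mathbf f=\mathbf b_{k,j}$ over $\mathcal U=\{x:f_x\ge f_v\}$ gives
$$\sum_{x\in\mathcal U,\ w\notin\mathcal U}\hat a_{x,w}(f_x-f_w)\le1.$$
Every term is non-negative. Keeping those with $x=v$ and using $a_{v,w}\le2\hat a_{v,w}$, we obtain $\sum_wa_{v,w}(f_v-f_w)_+\le2$. The set $\{x:f_x\le f_v\}$ similarly gives $\sum_wa_{v,w}(f_w-f_v)_+\le2$. Both inequalities follow. ∎

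**Theorem 1.** *In every connected graph, $r_{k,j}\ge\hat r_{k,j}/N$.*

*Proof:* Write $\mathbf u=\mathbf u_{k,j}$ and $\phi(t)=\mathbf u(t)^T\mathbf f$, so that $\phi(0)=\hat r_{k,j}$ and $\phi(\infty)=0$. Subtracting $\frac12\hat r_{k,j}\mathbf 1$ from $\mathbf f$ does not change $\phi$, so $|\phi|\le\frac12\hat r_{k,j}\sqrt N\|\mathbf u\|$. By Lemma 1, $|\dot\phi|=|\mathbf u^TL\mathbf f|\le2\sqrt N\|\mathbf u\|$. Hence
$$\hat r_{k,j}^2=-2\int_0^\infty\phi\dot\phi\,dt\le2N\hat r_{k,j}\int_0^\infty\|\mathbf u\|^2dt=N\hat r_{k,j}\,r_{k,j}.\qquad∎$$

### B. In balanced graphs, directions raise a resistance by at most a factor of $16\sqrt N$

An upper bound needs some hypothesis, as a graph like the triangle in [1] shows. Take unit edges $(2,1)$ and $(2,3)$, an edge $(1,3)$ of weight $\varepsilon$, and a unit edge from each further node to node $2$. Then $r_{1,3}=2/\varepsilon$, while all undirected resistances are at most $4$. Both ratios are thus unbounded for every $N\ge3$.

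For balanced graphs we need to bound the largest probability that each node ever receives. Norris, Peres and Zhai [11] proved a logarithmic bound of this type for reversible chains. We instead use sorted partial sums, a device familiar from cut-balanced consensus [12].

**Lemma 2.** *In a balanced graph, $\sum_v\sup_{t\ge0}p_{k,v}(t)\le2\sqrt N$ for every node $k$.*

*Proof:* Let $q_1(t)\ge\dots\ge q_N(t)$ be the numbers $p_{k,v}(t)$ in sorted order, and put $S_i=q_1+\dots+q_i$. The matrices $P(t)$ are doubly stochastic, so each $S_i$ is non-increasing, with values in $[0,1]$. Thus $q_1$ never increases, and $q_i=S_i-S_{i-1}$ satisfies $\int_0^\infty(\dot q_i)_+dt\le1$ for $i\ge2$.

Let $n=\lceil\sqrt N\rceil$. For each $v$,
$$\sup_tp_{k,v}(t)\le\frac1n+p_{k,v}(0)+\int_{\{t:\,p_{k,v}(t)>1/n\}}(\dot p_{k,v})_+\,dt.$$
The functions $p_{k,v}$ are analytic, so their order changes only at isolated times. At any time, only the largest $n-1$ of them can exceed $1/n$. Summing over $v$ therefore gives at most
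$$\frac Nn+1+\sum_{i=2}^{n-1}\int_0^\infty(\dot q_i)_+dt\le\frac Nn+n-1\le2\sqrt N.\qquad∎$$

**Theorem 2.** *In every connected balanced graph, $r_{k,j}\le16\sqrt N\,\hat r_{k,j}$. For every $N\ge3$, there is a connected balanced graph with unit weights in which some pair $k\neq j$ has $r_{k,j}\ge\sqrt{N/8}\;\hat r_{k,j}$.*

*Proof:* Let $k\ne j$ and write $\hat r=\hat r_{k,j}$. Start the walk at $k$ and let $\tau$ be the time at which it first reaches $j$. Let $y_v(t)$ be the probability that $\tau>t$ and the walk is at $v$ at time $t$. We write $\mathbf u_{k,j}=\mathbf y+\mathbf z$ and bound the two parts separately.

The vector $\boldsymbol\mu=\int_0^\infty\mathbf y\,dt$ satisfies $L^T\boldsymbol\mu=\mathbf b_{k,j}$ and $\mu_j=0$. The maximum principle for the reversed graph gives $0\le\mu_v\le\mu_k$. By (3), $\mu_k=\boldsymbol\mu^T\hat L\boldsymbol\mu\ge\mu_k^2/\hat r$, so $\mu_k\le\hat r$. (This is the comparison of [5], [6].) Since $0\le y_v\le p_{k,v}$, Lemma 2 yields
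$$\int_0^\infty\|\mathbf y\|^2dt\le\sum_v\mu_v\sup_tp_{k,v}(t)\le2\sqrt N\,\hat r. \tag{4}$$

Now let $s=\sigma+\mathrm i\omega$ with $\sigma>0$, and let $\varphi(s)=\mathbb E\,e^{-s\tau}$. By the strong Markov property, $z_v$ has Laplace transform $(\varphi-1)g_{j,v}$, and $g_{k,j}=\varphi g_{j,j}$. The vector $\mathbf h=G(s)\mathbf e^{(j)}$ satisfies $\sigma\|\mathbf h\|^2+\mathbf h^*\hat L\mathbf h=\operatorname{Re}g_{j,j}$. Hence (3) gives
$$|(\varphi-1)g_{j,j}|^2\le\hat r\operatorname{Re}g_{j,j}.$$

For $v\ne j$, let $\kappa_v(t)$ be the probability density of the time at which the *reversed* walk from $v$ first reaches $j$. This density is bounded. Let $\psi_v$ be its Laplace transform, and set $\psi_j=1$. The reversed walk has resolvent $G^T$, so $g_{j,v}=\psi_vg_{j,j}$. Therefore
$$|(\varphi-1)g_{j,v}|^2\le\hat r\,|\psi_v|^2\operatorname{Re}g_{j,j}=\hat r\operatorname{Re}\big(g_{j,v}\overline{\psi_v}\big).$$
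We integrate over $\omega$ and apply Plancherel's theorem to both sides. For $v\ne j$ this gives
$$\int_0^\infty e^{-2\sigma t}z_v^2\,dt\le\hat r\int_0^\infty e^{-2\sigma t}p_{j,v}\,\kappa_v\,dt\le\hat r\sup_tp_{j,v}(t).$$
The final bound also holds for $v=j$, because Fourier inversion gives $\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}g_{j,j}\,d\omega=\frac12$. Summing over $v$, letting $\sigma\to0$ and using Lemma 2, we find $\int_0^\infty\|\mathbf z\|^2dt\le2\sqrt N\,\hat r$. Together with (2) and (4), this proves the upper bound.

For the example, take two directed cycles, each of length $n+1$, that share exactly one node. If $N$ is even, join one more node to the shared node by an undirected edge, so that $N\in\{2n+1,2n+2\}$. Let $k$ and $j$ be the successors of the shared node on the two cycles. The series and parallel rules give $\hat r_{k,j}=4n/(n+1)$.

Exchanging the cycles changes the sign of $\mathbf u_{k,j}$, so this vector vanishes at the shared node and at the extra node. Its other entries are then $\pm e^{-t}t^i/i!$ for $0\le i<n$. By (2),
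$$r_{k,j}=2\sum_{i=0}^{n-1}\binom{2i}i4^{-i}=4n\binom{2n}n4^{-n}\ge2\sqrt n.$$
This is also the resistance of the tree with two equal branches in [2]. The ratio is at least $(n+1)/(2\sqrt n)\ge\sqrt{N/8}$. ∎

**Remark 1.** The sum of all resistances in a balanced graph cannot increase (cf. [10]). Let $S=Q\hat LQ^T$. Multiplying the Lyapunov equation by $\Sigma$ and taking traces gives $2\operatorname{tr}(S\Sigma^2)=\operatorname{tr}\Sigma$. Since $(\operatorname{tr}\Sigma)^2\le\operatorname{tr}(S\Sigma^2)\operatorname{tr}S^{-1}$, we obtain $K_f=2N\operatorname{tr}\Sigma\le N\operatorname{tr}S^{-1}=\hat K_f$.

## IV. Comparing the Kirchhoff indices

Theorem 1 implies $K_f\ge\hat K_f/N$. We now improve this by a factor of order $\log^2N$, without assuming balance. If $r_{k,j}$ is close to its lower bound, the walks from $k$ and $j$ must soon overlap. By Lemma 1, they need some time to do so. The graph then contains a delay line, and we show that delay lines accumulate noise.

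### A. A long delay forces a large $\mathcal H_2$ norm

In the following lemma, (ii) describes a delay of length $D$ resolved to within time $1/\Omega$. Condition (iii) says that the delayed signal is not attenuated too much.

**Lemma 3.** *Let $B$ be a real square matrix whose eigenvalues have positive real parts, and let $F(s)$ be an off-diagonal entry of $(sI+B)^{-1}$. Suppose that $D>0$, $\Omega\ge16$ and*

*(i) $|F(s)|\le1$ for $\operatorname{Re}s\ge0$,*

*(ii) $|F(s)|\le e^{-D\operatorname{Re}s}$ for $0\le\operatorname{Re}s\le\Omega$,*

*(iii) $-\log|F(1)|\le D\,\Omega^{1/1600}/30$.*

*Then $\int_0^\infty\|e^{-Bt}\|_F^2\,dt\ge10^{-7}D\log^2\Omega$.*

*Proof:* Let $\gamma=-\log|F|$. For $\omega\ge1$, define
$$M(\omega)=D+\int_\omega^\infty\frac{\gamma(\mathrm it)}{t^2}\,dt,\qquad H(\omega)=\|(\mathrm i\omega I+B)^{-1}\|_F^2.$$
Since $F$ is a non-zero rational function, $M$ is finite. By (i), it is non-increasing and at least $D$.

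*Step 1: a lower bound on $\gamma$.* The function $F$ is bounded and analytic in the right half-plane. It therefore satisfies the Poisson inequality [13, Ch. II],
$$\gamma(s)\ge\frac{\operatorname{Re}s}\pi\int_{\mathbb R}\frac{\gamma(\mathrm it)}{|s-\mathrm it|^2}\,dt.$$
If $|s|\le2\omega$ and $t\ge\omega$, then $|s-\mathrm it|\le3t$. Hence $9\pi\gamma(s)\ge(M(\omega)-D)\operatorname{Re}s$. Adding the inequality $\gamma(s)\ge D\operatorname{Re}s$ from (ii), we obtain
$$30\,\gamma(s)\ge M(\omega)\operatorname{Re}s\qquad(|s|\le2\omega,\ \ 0\le\operatorname{Re}s\le\Omega). \tag{5}$$
In particular, (iii) gives $M(1)\le D\,\Omega^{1/1600}$.

*Step 2: an upper bound on averages of $\gamma$.* Fix $2\le\rho\le\omega\le\Omega$ with $F(\mathrm i\omega)\ne0$, and put $Y=(\mathrm i\omega I+B)^{-1}$. Define the entire functions
$$\Phi(z)=e^{-z\operatorname{tr}Y}\det(I+zY),\qquad\Psi(z)=F(\mathrm i\omega+z)\,\Phi(z).$$
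We bound them as in Carleman's resolvent inequality [14, Sec. XI.6]. Because
$$((\mathrm i\omega+z)I+B)^{-1}=z^{-1}\big(I-(I+zY)^{-1}\big)$$
and $F$ is an off-diagonal entry, $-ze^{z\operatorname{tr}Y}\Psi(z)$ is an entry of the adjugate of $I+zY$. Its modulus is thus at most the product of all but the smallest of the singular values $\sigma_i$ of $I+zY$. These satisfy
$$\sigma_i\le e^{(\sigma_i^2-1)/2},\qquad\sum_i(\sigma_i^2-1)=2\operatorname{Re}(z\operatorname{tr}Y)+H(\omega)|z|^2.$$
On the circle $|z|=\rho$, it follows that
$$\log|\Phi|\le\tfrac12H\rho^2,\qquad\log|\Psi|\le\tfrac12H\rho^2+\tfrac12-\log\rho\le\tfrac12H\rho^2.$$
So on this circle the function $\frac12H\rho^2-\log|\Psi(z)|$ is non-negative and is at least $\gamma(\mathrm i\omega+z)$. By Jensen's formula, its mean is at most $\frac12H\rho^2+\gamma(\mathrm i\omega)$. By (5) on the right semicircle, its mean is at least $M\rho/(30\pi)$. Thus
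$$\frac{M(\omega)\,\rho}{100}\le\gamma(\mathrm i\omega)+\frac12H(\omega)\rho^2. \tag{6}$$

*Step 3: summing over frequencies.* Let
$$\mathcal S=\{\omega\in[\sqrt\Omega,\Omega]:\ \gamma(\mathrm i\omega)\le\omega M(\omega)/400\}.$$
We have $M'=-\gamma(\mathrm i\omega)/\omega^2$ almost everywhere. The integral of $1/\omega$ over $[\sqrt\Omega,\Omega]\setminus\mathcal S$ is therefore at most
$$400\int_1^\infty\frac{-M'}M\,d\omega=400\log\frac{M(1)}D\le\frac14\log\Omega.$$
Hence $\int_{\mathcal S}d\omega/\omega\ge\frac14\log\Omega$.

For $\omega\in\mathcal S$, choose $\rho=2+200\,\gamma(\mathrm i\omega)/M(\omega)$. Then $\rho\le2+\omega/2\le\omega$, and (6) gives $H\ge M/(100\rho)$. Consequently
$$\int_{\mathcal S}\frac{d\omega}{\omega^2H}\le\int_4^\infty\left(\frac{200}{D\omega^2}+20000\,\frac{-M'}{M^2}\right)d\omega\le\frac{20050}D.$$
By the Cauchy–Schwarz inequality, $\int_{\mathcal S}H\,d\omega\ge D\log^2\Omega/(16\cdot20050)$. Finally, $\int_0^\infty\|e^{-Bt}\|_F^2dt=\frac1\pi\int_0^\infty H\,d\omega$. ∎

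### B. Directions lower the Kirchhoff index by at most a factor of order $N/\log^2N$

A weak edge across a large potential difference can destroy the exponential bound (ii). We therefore kill the walk when it uses such an edge. Removing long jumps and then applying exponential weights is a standard method for heat kernel bounds [15].

Fix $k\ne j$ and their potential $\mathbf f$. For $\delta>0$, let $E_\delta$ contain the entries $a_{v,w}$ for which $|f_v-f_w|>\delta$, with zeros elsewhere. Put
$$L_\delta=L+E_\delta,\qquad P^\delta(t)=e^{-L_\delta t}=[p^\delta_{v,w}(t)],\qquad\boldsymbol\lambda=E_\delta\mathbf 1.$$
If $\delta\le\eta$, then $0\le P^\delta(t)\le P^\eta(t)\le P(t)$ entrywise.

**Lemma 4.** *Suppose that $\mathcal G$ is connected and $\hat r_{k,j}=1$. For all nodes $v,v'$, all $t\ge0$ and all $0\le\alpha\le1/\delta$,*
$$\sum_wp^\delta_{v,w}(t)\,e^{\alpha|f_w-f_v|}\le e^{8\alpha t}, \tag{7}$$
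$$\big\|\mathbf u_{v,v'}(t)-P^\delta(t)^T\mathbf b_{v,v'}\big\|_1\le\int_0^t\boldsymbol\lambda^T|\mathbf u_{v,v'}(\tau)|\,d\tau\le2\sqrt{t\,r_{v,v'}/\delta^3}, \tag{8}$$
*where the absolute value of a vector is taken entrywise.*

*Proof:* Let $h_w=e^{\alpha|f_w-f_v|}$. Since $e^x-1\le2x$ on $[0,1]$, Lemma 1 gives $-L_\delta\mathbf h\le8\alpha\mathbf h$ entrywise. As $P^\delta(t)$ is non-negative, it follows that $P^\delta(t)\mathbf h\le e^{8\alpha t}\mathbf h$. Row $v$ of this inequality is (7).

The first inequality in (8) follows from
$$P(t)-P^\delta(t)=\int_0^tP(\tau)E_\delta P^\delta(t-\tau)\,d\tau,$$
because $P^\delta$ has row sums at most $1$. By Lemma 1, $\lambda_w\le4/\delta$ and $\sum_w\lambda_w\le2/\delta^2$, so $\|\boldsymbol\lambda\|^2\le8/\delta^3$. The second inequality now follows from the Cauchy–Schwarz inequality and (2). ∎

With these two lemmas we can prove our main result.

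**Theorem 3.** *There is an absolute constant $c>0$ such that, in every connected graph and for all nodes $k\ne j$,*
$$\sum_v(r_{k,v}+r_{j,v})\ge c\,\hat r_{k,j}\log^2N. \tag{9}$$
*Consequently,*
$$K_f\ge\frac{c\log^2N}{2N}\,\hat K_f.$$

*Proof:* The left side of (9), summed over $k<j$, equals $2(N-1)K_f$. It is thus enough to prove (9).

Scaling all weights scales $r$ and $\hat r$ equally, so we may assume $\hat r_{k,j}=1$. Let $W$ be the left side of (9). By (2), $r_{k,j}\le2(r_{k,v}+r_{j,v})$ for every $v$. With Theorem 1, this gives
$$1\le Nr_{k,j}\le2W. \tag{10}$$
We may therefore assume that $N$ exceeds any fixed absolute constant. We may also assume $W\le\Lambda:=\log^2N$, since otherwise there is nothing to prove. Set
$$\delta=N^{-3/10},\qquad T=N^{-1/4},\qquad\eta=N^{-1/6},$$
$$J=\int_0^\infty e^{-2t/T}\|P^\delta(t)\|_F^2\,dt.$$
We will show that $10^{-11}\Lambda\le J\le5W$.

*Step 1: a killed walk reaches the middle of the potential range.* Write $\mathbf u=\mathbf u_{k,j}$. By (2) and (10), $\int_0^\infty\|\mathbf u\|_1^2dt\le Nr_{k,j}/2\le\Lambda$. Hence $\|\mathbf u(t_0)\|_1\le\frac12$ for some $t_0\le4\Lambda$.

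Let $\chi_v=\min\{1,(5f_v-2)_+\}$ and $\mathcal Z=\{v:\frac13\le f_v\le\frac23\}$. Then $\mathbf u(0)^T\boldsymbol\chi=1$ and $\mathbf u(t_0)^T\boldsymbol\chi\le\frac12$, so
$$\int_0^{t_0}\mathbf u^TL\boldsymbol\chi\,dt\ge\tfrac12.$$
The edges in $E_\delta$ contribute at most $\lambda_v$ to $|(L\boldsymbol\chi)_v|$. The other edges contribute at most $20$, by Lemma 1. They contribute nothing if $v\notin\mathcal Z$, since $\delta\le1/15$ for large $N$.

For the pair $k,j$ and $t\le t_0$, the right side of (8) is at most $\varepsilon:=6\Lambda N^{-1/20}$. Using both parts of (8), we find
$$\tfrac12\le\varepsilon+80\Lambda\varepsilon+20\int_0^{t_0}\sum_{v\in\mathcal Z}\big(p^\delta_{k,v}+p^\delta_{j,v}\big)\,dt.$$
For large $N$, the last integral is at least $1/50$. So there are nodes $x\in\{k,j\}$ and $y\in\mathcal Z$ with
$$\int_0^{4\Lambda}p^\delta_{x,y}(t)\,dt\ge\frac1{100N},\qquad|f_x-f_y|\ge\frac13. \tag{11}$$

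*Step 2: the lower bound on $J$.* We apply Lemma 3 with
$$B=I+TL_\delta,\qquad D=\frac1{24T},\qquad\Omega=\frac T\delta=N^{1/20}.$$
The eigenvalues of $B$ have real parts at least $1$, and the $(x,y)$ entry of its resolvent is
$$F(s)=\int_0^\infty e^{-(s+1)t}\,p^\delta_{x,y}(Tt)\,dt.$$
Condition (i) is immediate. For (ii), take $\alpha=\operatorname{Re}s/(8T)$ in (7), which gives $p^\delta_{x,y}(Tt)\le e^{(t-D)\operatorname{Re}s}$. For (iii), equation (11) gives $F(1)\ge e^{-8\Lambda/T}/(100N)$. Thus, for large $N$,
$$-\log F(1)\le192\Lambda D+\log(100N)\le D\,\Omega^{1/1600}/30.$$
Lemma 3 now yields
$$J=T\int_0^\infty\|e^{-Bt}\|_F^2\,dt\ge\frac{10^{-7}}{24\cdot400}\log^2N\ge10^{-11}\Lambda.$$

*Step 3: the upper bound on $J$.* For each node $v$, choose $v'\in\{k,j\}$ with $|f_v-f_{v'}|\ge\frac12$. Let $\mathbf p$ and $\mathbf p'$ be rows $v$ and $v'$ of $P^\eta(t)$, written as columns. Every node $w$ satisfies $|f_w-f_v|+|f_w-f_{v'}|\ge\frac12$. Hence (7), with $\eta$ in place of $\delta$ and $\alpha=1/\eta$, gives
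$$\mathbf p^T\mathbf p'\le e^{16t/\eta-1/(2\eta)}.$$
By (8), again with $\eta$ in place of $\delta$,
$$\|\mathbf p\|^2\le\|\mathbf p-\mathbf p'\|^2+2\mathbf p^T\mathbf p'\le2\|\mathbf u_{v,v'}(t)\|^2+\frac{8t\,r_{v,v'}}{\eta^3}+2e^{16t/\eta-1/(2\eta)}.$$
We have $T^2=\eta^3$, and $16/\eta\le1/T$ for large $N$. Therefore
$$\int_0^\infty e^{-2t/T}\|\mathbf p\|^2dt\le3r_{v,v'}+2Te^{-1/(2\eta)}.$$
We sum over $v$ and use $P^\delta\le P^\eta$. For large $N$ this gives $J\le3W+1$, which is at most $5W$ by (10). ∎

## V. A ring that attains both lower bounds

On a plain directed cycle, the distribution of the walk travels as a narrow pulse, which makes the integral in (2) large. We spread the pulse out by attaching stars of many sizes, each of which holds the walk for a random time.

Let $N\ge16$ and choose $m=2^h$ with $4m\le N<8m$. Start with the directed cycle $0\to1\to\dots\to m-1\to0$, whose nodes we call *hubs*. Join $n_i-1$ *pendant* nodes to hub $i$ by undirected edges, and give every edge unit weight. For $i\notin\{0,m/2\}$, let
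$$n_i=\lceil2^{\nu(i)}/h\rceil,$$
where $2^{\nu(i)}$ is the largest power of two dividing $i$.

Let $\ell\le m/2$ be a power of two. Strictly between consecutive multiples of $\ell$, there are $\ell/2^{\nu+1}$ hubs with $\nu(i)=\nu$, for each $\nu<\log_2\ell$. The sum over all hubs in such a gap therefore satisfies
$$\sum n_i\le\ell+\frac{\ell\log_2\ell}{2h}\le\frac{3\ell}2. \tag{12}$$
In particular, the sizes chosen so far total at most $3m/2$. Set $n_{m/2}=m$, and choose $n_0\ge m$ so that $\sum_in_i=N$. The resulting graph $\mathcal G_N^{\rm ring}$ is connected and balanced.

**Theorem 4.** *In $\mathcal G_N^{\rm ring}$, every resistance is at most $C\log^2N$, and the hubs $0$ and $m/2$ satisfy $r_{0,m/2}\le C$. On the other hand, $\hat r_{0,m/2}\ge N/16$ and $\hat K_f\ge N^3/1024$. Hence Theorems 1 and 3 are sharp up to absolute constants.*

*Proof:* In the undirected counterpart, each cycle edge has resistance $2$, so $\hat r_{0,m/2}=m/2$. The two stars at these hubs supply at least $m^2$ pairs with resistance at least $m/2$. This proves the claims about $\hat r$ and $\hat K_f$.

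For the directed resistances we use (2). Let $s=\mathrm i\omega$ with $\omega>0$, and define
$$\beta=\frac1{1+s},\qquad y_i=s+(n_i-1)\frac s{1+s},\qquad z_i=\frac1{1+y_i}.$$
Let $Z_{i,l}=z_iz_{i+1}\cdots z_l$ be the product along the cycle from $i$ to $l$, with $Z_{i,i}=z_i$. Let $Z$ be the product of all the $z_i$. Write $[v]$ for the hub of the star containing $v$. Put $\beta_v=\beta$ if $v$ is pendant and $\beta_v=1$ otherwise.

Consider the equation $(sI+L)\mathbf x=\mathbf e^{(w)}$. At a pendant node it reads $x_v=\beta(x_{[v]}+1_{\{v=w\}})$. Substituting into the equation at hub $i$ gives $(1+y_i)x_i-x_{i+1}=\beta_w1_{\{i=[w]\}}$. Solving around the cycle, we obtain
$$g_{v,w}(s)=\frac{\beta_v\beta_wZ_{[v],[w]}}{1-Z}+\beta\,1_{\{v=w\text{ is pendant}\}}. \tag{13}$$
Since $\operatorname{Re}y_i\ge0$, we also have
$$|z_i|^2\le\frac1{1+|y_i|^2},\qquad|y_i|^2=\frac{\omega^2(n_i^2+\omega^2)}{1+\omega^2}\le n_i^2\omega^2. \tag{14}$$

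*Low frequencies, $\omega\le1/N$.* Here $|1-z_i|\le n_i\omega$ and $|1-\beta|\le\omega$, and all these factors have modulus at most $1$. The numerator in (13) thus differs from $1$ by at most $2N\omega$.

Also $n_i\omega/2\le\operatorname{Im}y_i\le n_i\omega$ and $|1+y_i|\le2$, so $\arg(1+y_i)\in[n_i\omega/4,\,n_i\omega]$. It follows that $-\arg Z\in[N\omega/4,\,1]$, and hence $|1-Z|\ge N\omega/8$. Every entry of $G(\mathrm i\omega)$ is therefore within $17$ of $1/(1-Z)$. So $\|G^T\mathbf b_{v,v'}\|^2\le34^2N$, and this range contributes at most $C$ to any resistance.

For $\omega\ge1/N$, equation (14) gives $|y_0|^2\ge m^2/(N^2+1)\ge1/64$. Hence $|Z|\le|z_0|$ is bounded away from $1$. By (13),
$$\sum_w|g_{v,w}(\mathrm i\omega)|^2\le\frac2{1+\omega^2}+C\,U_{[v]}(\omega),\qquad U_i:=\sum_ln_l|Z_{i,l}|^2. \tag{15}$$
It remains to integrate $U_i$.

*High frequencies, $\omega\ge1$.* By (14), $|z_l|^2\le\frac12$ and $n_l|z_l|^2\le2n_l/(n_l^2+\omega^2)$. The integral of the latter bound is at most $\pi$. Thus
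$$\int_1^\infty U_i\,d\omega\le\pi\sum_{d\ge0}2^{-d}=2\pi.$$

*Middle frequencies, $1/N\le\omega\le1$.* Here $|z_l|^2\le(1+n_l^2\omega^2/2)^{-1}$. Let $\ell$ be the least power of two with $\ell\ge h/\omega$, so that $\ell<2h/\omega$. If $\ell\ge m$, then $U_i\le N\le16h/\omega$.

Otherwise, mark the hubs whose indices are multiples of $\ell$. A marked hub has $n_l\ge1/\omega$, so $|z_l|^2\le\frac23$ and $n_l|z_l|^2\le1/\omega$. Go once around the cycle from $i$, starting a new block after each marked hub. By (12),
$$U_i\le\sum_{d\ge0}\Big(\frac23\Big)^d\Big(\frac{3\ell}2+\frac1\omega\Big)\le\frac{12h}\omega.$$
In both cases $U_i\le16h/\omega$, so $\int_{1/N}^1U_i\,d\omega\le16h\log N$. With (2) and (15), this bounds every resistance by $C\log^2N$.

Finally, for $i\in\{0,m/2\}$ we have $U_i\le N|z_i|^2\le2N/(m\omega)^2$ in the middle range. The integral of this bound is at most $128$, which proves $r_{0,m/2}\le C$. ∎

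**Remark 2.** Fix a connected undirected network, and allow the total weight on each edge to be divided between its two directions in any way that keeps the graph connected. By Theorem 3, this reduces the $\mathcal H_2$ norm of noisy consensus by at most a factor of $C\sqrt N/\log N$. By Theorem 4, some networks achieve this order with a balanced division, which preserves the average of the states in the absence of noise.

## VI. Conclusions

We have found the extreme ratios between the effective resistance of [1] and the classical resistance of the undirected counterpart. The equality seen on paths and cycles is fragile. Joining two directed cycles at a node can raise a resistance to order $\sqrt N$ times its undirected value. Adding pendant nodes to one directed cycle can lower the Kirchhoff index to order $\log^2N/N$ times its undirected value. The first effect is the largest possible in balanced graphs, and the second is the largest possible in all connected graphs.

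Our results determine orders of growth only, and the constant produced by the proof of Theorem 3 is far too small for numerical use. The ring of Section V also has nodes of large degree. The optimal constants remain open, as does the smallest ratio of Kirchhoff indices for graphs of bounded degree with unit weights.

## References

[1] G. F. Young, L. Scardovi and N. E. Leonard, "A new notion of effective resistance for directed graphs—Part I: Definition and properties," arXiv:1310.5163, 2013.

[2] G. F. Young, L. Scardovi and N. E. Leonard, "A new notion of effective resistance for directed graphs—Part II: Computing resistances," arXiv:1310.5168, 2013.

[3] G. F. Young, L. Scardovi and N. E. Leonard, "Robustness of noisy consensus dynamics with directed communication," in *Proc. American Control Conf.*, 2010.

[4] H. G. Oral, E. Mallada and D. F. Gayme, "Performance of single and double-integrator networks over directed graphs," arXiv:1911.00791, 2019.

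[5] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Related Fields*, vol. 158, 2014.

[6] Y. Kajiura and K. Sato, "Generalized resistance geometry from Kron reduction and effective resistance," arXiv:2603.29675, 2026.

[7] M. Pirani, H. Sandberg and K. H. Johansson, "A graph-theoretic approach to the $\mathcal H_\infty$ performance of dynamical systems on directed and undirected networks," arXiv:1804.10483, 2018.

[8] T. Yonaiyama and K. Sato, "Performance bound analysis of linear consensus algorithm on strongly connected graphs using effective resistance and reversiblization," arXiv:2502.19720, 2025.

[9] K. Fitch, "Effective resistance preserving directed graph symmetrization," arXiv:1802.09829, 2018.

[10] N. Komaroff, "Upper summation and product bounds for solution eigenvalues of the Lyapunov matrix equation," *IEEE Trans. Automat. Control*, vol. 37, 1992.

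[11] J. Norris, Y. Peres and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822, 2014.

[12] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[13] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[14] N. Dunford and J. T. Schwartz, *Linear Operators, Part II*. Interscience, 1963.

[15] E. A. Carlen, S. Kusuoka and D. W. Stroock, "Upper bounds for symmetric Markov transition functions," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 23, 1987.
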